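# The Singular Sets of Optimal Dirichlet Boundary Controls for Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a semilinear heat equation with Lipschitz nonlinearity in a smooth bounded domain of $\mathbb R^n$, driven by an unconstrained $L^2$ Dirichlet datum. The cost is quadratic in the control. In the state it is a coercive integral of growth $q>2$ with measurable coefficients. We prove that a nonempty compact subset of $(0,T)\times\partial\Omega$ is, for some data, the set of points near which an optimal control is unbounded if and only if its upper parabolic Minkowski dimension is less than $n+1-2/(q-2)$. Every such set already occurs for the linear heat equation and a strictly convex tracking cost whose weight lies between two positive constants. In particular, optimal controls are locally bounded on $(0,T)\times\partial\Omega$ for all data exactly when $q\le 2+2/(n+1)$.

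**Key words:** Dirichlet boundary control, parabolic equations, partial regularity, singular sets, Minkowski dimension

**AMS Subject Classifications:** 49N60, 49K20, 35K20, 28A80

## 1 Introduction

We are concerned with the controls $\gamma\in L^2(\Sigma)$ that minimize

$$J(\gamma)=\frac12\int_\Sigma\gamma^2+\int_Q L(t,\xi,x(t,\xi))\,d\xi\,dt,\tag{1.1}$$

where the state $x$ solves

$$x_t=\Delta x+f(x)\ \text{ in }Q,\qquad x=\gamma\ \text{ on }\Sigma,\qquad x(0)=x_0.\tag{1.2}$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain of class $C^\infty$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. The datum $x_0$ is bounded, $f$ is $C^1$ and Lipschitz, and $L$ grows like $|x|^q$ with $q>2$. The precise hypotheses are given in (2.1).

A square integrable Dirichlet datum need not produce a trajectory that is continuous in $L^2(\Omega)$. Gozzi and Tessitore [11], following the treatment of the Neumann problem in [6], deal with this through an a priori estimate. For running costs of at most quadratic growth, their Proposition 2.5 bounds the $L^2(\partial\Omega)$ norm of an optimal control before the final time, and their optimality conditions rest on that bound. We ask what replaces it when the cost grows faster. *Can an optimal control be unbounded, and if so, on which sets?*

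Earlier work mostly concerns situations in which no singularity appears. For the regularity of solutions of the linear quadratic problem see [13] and its references. Semilinear Dirichlet problems with bounded controls are studied in [3]. Casas and Wachsmuth [7] prove that unconstrained optimal controls are bounded for quadratic tracking, with distributed control of parabolic equations and Neumann control of elliptic ones. Unbounded optimal Dirichlet controls do occur for elliptic problems in polygons [2], where they are caused by the corners. The model for our question comes from the one-dimensional calculus of variations. There the singular set of a minimizer is closed and null by Tonelli's theorem, it may be nonempty [4], and every closed null set occurs, by a theorem of Davie [8]. We know of no such description for boundary control.

The *singular set* $S(\gamma)$ consists of the points of $\Sigma$ in no neighborhood of which $\gamma$ is essentially bounded. Let $\overline{\dim}$ denote upper Minkowski dimension for the parabolic distance, so that $\Sigma$ has dimension $n+1$. Theorems 3.1 and 4.1 together give the following answer.

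*A nonempty compact set $E\subset\Sigma$ is the singular set of an optimal control, for some data satisfying (2.1), if and only if*

$$\overline{\dim}\,E<d:=n+1-\frac{2}{q-2}.\tag{1.3}$$

*When (1.3) holds one can take $f=0$, $x_0=0$ and*

$$L(t,\xi,x)=\frac{a(t,\xi)}q\,|x-x_d(t,\xi)|^q,\qquad a>0,\quad a,\ 1/a,\ x_d\in L^\infty(Q).\tag{1.4}$$

For example, let $n=1$ and $q=4$. A compact subset of $(0,T)$ is then a possible set of singular times exactly when its ordinary upper box dimension is less than $1/2$. Thus an optimal control can be singular at the times $t_0+j^{-2}$ for all large $j$, but not at the times $t_0+j^{-1}$ for all large $j$. We also find that the local bound on $\|\gamma(t)\|_{L^2(\partial\Omega)}$ can fail for every $q>2+2/(n+1)$, see Corollary 4.7.

The proof that (1.3) is necessary adapts to the optimality system the blow-up and reverse Hölder arguments of elliptic regularity theory [10], and Widman's hole filling [17].

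Sufficiency is the harder part. We first construct the trajectory, by interpolation on a sparse set as in the theory of Bergman spaces [16], and then obtain the weight $a$ by duality. Positivity of $a$ is obstructed by the solutions of the heat equation that have the same sign as the trajectory. We remove this obstruction by giving the trajectory, at every scale, a zero that determines it up to a constant factor. Related rigidity questions are studied in [14], [15] for harmonic functions and in [1] for the heat equation.

Our results concern the open time interval $(0,T)$. The weight in (1.4) is only measurable, as are the coefficients in De Giorgi's counterexample for elliptic systems (see [10]). We do not decide whether singularities occur for a constant weight.

In §2 we fix the assumptions and derive the optimality system. The necessity of (1.3) is proved in §3 and its sufficiency in §4.

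## 2 Preliminaries

For $z=(t,\xi)$ we put $|z|=\max\{|t|^{1/2},|\xi|\}$ and $z/r=(t/r^2,\xi/r)$. Distances and balls $B_r(z)$ refer to this metric, and in polynomials $t$ has degree two. If $\mathcal N(E,r)$ is the largest cardinality of an $r$-separated subset of $E$, then

$$\overline{\dim}\,E=\limsup_{r\to0}\frac{\log\mathcal N(E,r)}{\log(1/r)}.$$

The symbols $\nabla$ and $D^l$ denote derivatives in $\xi$. A function is *caloric* if it solves the heat equation. We write $A\asymp B$ if $A/B$ lies between two positive constants.

Let $\nu$ be the outer normal and $\delta(z)=\operatorname{dist}(\xi,\partial\Omega)$. For $e=(t,\xi)\in\Sigma$ set

$$e[r]=(t,\xi-r\nu(\xi)),\qquad \Sigma_r(e)=\Sigma\cap B_r(e),$$

$$Q_r(e)=\{e'[r']:\ e'\in\Sigma_r(e),\ 0<r'<r\}.$$

The point $e$ will always range over a compact subset of $\Sigma$, and $r$ will be small. Then $Q\cap B_{r/2}(e)\subset Q_r(e)\subset B_{2r}(e)$.

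To *blow up at* $(e,r)$ means to pass to the variable $(z-e)/r$ and to rotate $-\nu$ onto the last coordinate vector. As $r\to0$, the sets $Q$ and $Q_{\lambda r}(e)$ become

$$\mathbb H=\{\xi_n>0\},\qquad Q^0_\lambda=\{|t|<\lambda^2,\ |(\xi_1,\dots,\xi_{n-1})|<\lambda,\ 0<\xi_n<\lambda\},$$

up to changes of the space variable that tend to the identity in $C^\infty_{loc}$, uniformly in $e$.

We assume that, for some $q>2$ and $\Lambda\ge1$,

$$\begin{array}{ll}
(i)& x_0\in L^\infty(\Omega),\quad f\in C^1(\mathbb R),\quad |f(0)|+|f'|\le\Lambda;\\
(ii)& L(z,x)\text{ is measurable in }z\text{ and }C^1\text{ in }x,\quad L(\cdot,0)\in L^1(Q);\\
(iii)& |L_x(z,x)|\le\Lambda(1+|x|^{q-1}),\quad xL_x(z,x)\ge\Lambda^{-1}|x|^q-\Lambda.
\end{array}\tag{2.1}$$

We set $q'=q/(q-1)$ and $b=1/(q-2)$, so that

$$b(q-1)=1+b,\qquad d=n+2-bq=n+2-(1+b)q'.\tag{2.2}$$

**Remark 2.1** Convexity of $L$ is not required. Both (1.4) and the double well $(x^2-1)^2$, with $q=4$, satisfy (2.1). By (iii), $J(\gamma)$ is finite exactly when $x\in L^q(Q)$.

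The state is the mild solution of (1.2), see [5], [11]. Equivalently, it is the unique $x\in L^2(Q)$ such that

$$-\int_Qx(\pi_t+\Delta\pi)=\int_Qf(x)\pi+\int_\Omega x_0\pi(0)-\int_\Sigma\gamma\,\partial_\nu\pi\tag{2.3}$$

for all $\pi\in C^\infty(\overline Q)$ vanishing on $\Sigma$ and at $t=T$. Comparison and the Gaussian bound for the Dirichlet heat kernel [18] give

$$|x(z)|\le C+C\int_\Sigma\frac{\delta(z)}{|z-e|^{n+2}}\,|\gamma(e)|\,de.\tag{2.4}$$

We use the spaces $W^{2,1}_s$, their embeddings and the $L^s$ theory of the heat equation as in [12]. When $e$ is understood, we write

$$[w]_{s,r}=\Big(\frac1{|Q_r(e)|}\int_{Q_r(e)}|w|^s\Big)^{1/s}.$$

If $1<s<\infty$ and $w\in W^{2,1}_s(Q_r(e))$ vanishes on $\Sigma_r(e)$, then

$$\begin{gathered}{}[w]_{s,r}\le Cr[\nabla w]_{s,r},\\ [w_t]_{s,r/2}+[D^2w]_{s,r/2}\le C\big([w_t+\Delta w]_{s,r}+r^{-2}[w]_{s,r}\big).\end{gathered}\tag{2.5}$$

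**Lemma 2.2** *If the state belongs to $L^q(Q)$, then (2.3) holds for every $\pi\in W^{2,1}_{q'}(Q)$ that vanishes on $\Sigma$ and at $t=T$ and has $\partial_\nu\pi\in L^2(\Sigma)$.*

**Proof:** It suffices to approximate $\pi$ by smooth test functions in $W^{2,1}_{q'}$, with normal derivatives converging in $L^2$. Extend $\pi$ by zero for $t>T$ and shift it slightly backward in time. After a partition of unity, only the boundary patches need attention.

In normal coordinates, mollify in time and in the tangential variables. This converges in both norms and makes $\partial_\nu\pi$ smooth. The result is the sum of a smooth test function and a function with zero Cauchy data on $\Sigma$. The latter can be extended by zero, translated inward and mollified. ∎

If $x\in L^q(Q)$, the *co-state* is the solution $p\in W^{2,1}_{q'}(Q)$ of

$$-p_t-\Delta p=f'(x)p+L_x(z,x),\qquad p|_\Sigma=0,\qquad p(T)=0.\tag{2.6}$$

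**Proposition 2.3** *Assume (2.1). Optimal controls exist, and each of them satisfies*

$$\gamma=\partial_\nu p.\tag{2.7}$$

*If $f=0$ and $L$ is convex in $x$, then a control of finite cost satisfying (2.7) is the unique optimal control.*

**Proof:** Weak convergence of controls implies strong convergence of states in $L^2(Q)$. Existence therefore follows from Fatou's lemma.

Let $\gamma$ be optimal and $\varphi\in C_c^\infty(\Sigma)$. The difference quotients of the state in the direction $\varphi$ are uniformly bounded. They converge to the solution of $y_t=\Delta y+f'(x)y$, $y|_\Sigma=\varphi$, $y(0)=0$. Dominated convergence and Green's formula give

$$0=\int_\Sigma\gamma\varphi+\int_QL_xy=\int_\Sigma(\gamma-\partial_\nu p)\varphi,$$

which is (2.7).

For the last assertion, let $\tilde\gamma$ have finite cost and state $\tilde x$. Lemma 2.2 with $\pi=p$ gives $\int_QL_x(z,x)(\tilde x-x)=-\int_\Sigma\gamma(\tilde\gamma-\gamma)$. By convexity, $J(\tilde\gamma)-J(\gamma)\ge\frac12\|\tilde\gamma-\gamma\|_{L^2(\Sigma)}^2$. ∎

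## 3 Necessary Conditions

**Theorem 3.1** *Assume (2.1). There is $\eta>0$, depending only on $\Omega,q,\Lambda$, with the following property. Every optimal control $\gamma$ is locally Hölder continuous on $\Sigma\setminus S(\gamma)$, and every nonempty compact set $K\subset S(\gamma)$ satisfies*

$$\overline{\dim}\,K\le d-\eta.$$

*In particular, $S(\gamma)$ is empty if $q\le2+2/(n+1)$.*

We fix an optimal control, with state $x$ and co-state $p$, and prove three lemmas. Given $e$ and $r$, let $\zeta$ be a standard cut-off function at scale $r$, equal to $1$ on $Q_{r/2}(e)$ and compactly supported in $Q_r(e)\cup\Sigma_r(e)$. Put

$$\chi=\zeta^4,\qquad \bar\gamma=\frac{\int_\Sigma\chi\gamma}{\int_\Sigma\chi},\qquad p_c=p+c\delta\quad(c\in\mathbb R).$$

The constants in the first two lemmas depend only on $\Omega,q,\Lambda$.

**Lemma 3.2** *For $c=0$ and for $c=\bar\gamma$,*

$$r^{-n-2}\int_\Sigma\chi(\gamma-c)^2+[x]_{q,r/2}^q\le C\big(1+|c|+r^{-1}[\nabla p_c]_{q',r}\big)^{q'}.\tag{3.1}$$

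**Proof:** By Lemma 2.2 we may take $\pi=\chi p_c$ in (2.3). We have $\partial_\nu\pi=\chi(\gamma-c)$ and

$$-\pi_t-\Delta\pi=\chi\big(L_x+f'(x)p-c\Delta\delta\big)-p_c(\chi_t+\Delta\chi)-2\nabla\chi\cdot\nabla p_c.$$

Since $q>2$, we have $r|\nabla\chi|+r^2|\chi_t+\Delta\chi|\le C\chi^{1/q}$. Hence

$$\int_\Sigma\chi\gamma(\gamma-c)+\int_Q\chi xL_x\le C\int_Q\chi^{1/q}(1+|x|)\Big(|c|+\frac{|p_c|}{r^2}+\frac{|\nabla p_c|}r\Big).$$

For both values of $c$ the first integral equals $\int_\Sigma\chi(\gamma-c)^2$. Now use (2.1)(iii), Young's inequality and the first estimate in (2.5). ∎

Fix $s\in(1,q')$ with $1/s<1/q'+1/(n+2)$, and set

$$G=1+|x|^{q-1}+|p_t|+|D^2p|\in L^{q'}(Q),\qquad u(e,r)=1+[\nabla p]_{q',r}.$$

**Lemma 3.3** *For small $r$,*

$$u(e,r)\le C\big([G]_{q',r}^{1/(q-1)}+r[G]_{q',r}\big),\tag{3.2}$$

$$[G]_{q',r/4}\le C[G]_{s,r}.\tag{3.3}$$

**Proof:** Taking $\pi=\chi\delta$ in (2.3) gives

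$$|\bar\gamma|\le C(1+[x]_{1,r}).\tag{3.4}$$

If $w$ vanishes on $\Sigma_r(e)$ and $\int_\Sigma\chi\,\partial_\nu w=0$, then for small $r$

$$[\nabla w]_{q',r}\le Cr\big([w_t]_{s,r}+[D^2w]_{s,r}\big).$$

Indeed, $\nabla:W^{2,1}_s\to L^{q'}$ is compact. If the inequality failed, blowing up would produce a nonzero multiple of $\xi_n$ whose normal derivative has zero weighted mean, which is absurd.

We apply this to $w=p_{\bar\gamma}$ and use (3.4), obtaining

$$1+|\bar\gamma|+r^{-1}[\nabla p_{\bar\gamma}]_{q',r}\le C[G]_{s,r}.\tag{3.5}$$

Estimate (3.2) follows from (3.4) and (3.5). By (3.1) and (3.5), $[x]^{q-1}_{q,r/2}\le C[G]_{s,r}$. Estimate (2.5) for $p_{\bar\gamma}$ on $Q_{r/2}(e)$, with exponent $q'$, now gives (3.3). ∎

**Lemma 3.4** *If $K\subset S(\gamma)$ is compact, there is $\varepsilon>0$ such that $r^bu(e,r)\ge\varepsilon$ for all $e\in K$ and all small $r$, uniformly in $e$.*

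**Proof:** Consider points $e_i$ in a compact neighborhood of $K$ in $\Sigma$ and radii $r_i$ such that $r_i^bu_i\to0$, where $u_i=u(e_i,r_i)$. In particular $r_i\to0$. Let $A_i=(u_i/r_i)^{1/(q-1)}$, and let $x_i,p_i$ be the blow-ups at $(e_i,r_i)$ of $x/A_i$ and $p/(r_iu_i)$.

By (3.1) with $c=0$, the functions $x_i$ are bounded in $L^q(Q^0_{1/2})$. The squared $L^2$ norms of their boundary data on the bottom of $Q^0_{1/2}$ are at most

$$Cr_iA_i^{q-2}=C(r_i^bu_i)^{(q-2)/(q-1)}\to0.$$

Moreover $(\partial_t-\Delta)x_i\to0$ in $L^q$. A subsequence therefore converges weakly in $L^q$, and almost everywhere by interior estimates, to a function $\hat x$. By (2.3), the odd extension of $\hat x$ across $\xi_n=0$ is caloric. Thus $|\hat x|\le C$ on $Q^0_{1/4}$.

The co-states satisfy

$$|(\partial_t+\Delta)p_i|\le\Lambda\big(r_i^2|p_i|+r_i+|x_i|^{q-1}\big).$$

By (2.5) they are bounded in $W^{2,1}_{q'}(Q^0_{1/4})$. Along a subsequence they converge to some $\hat p$, with strong convergence of the gradients in $L^{q'}$. Since $|x_i|^{q-1}\rightharpoonup|\hat x|^{q-1}$ in $L^{q'}$, we have $|(\partial_t+\Delta)\hat p|\le C$ on $Q^0_{1/4}$. Hence $|\nabla\hat p|\le C_0$ on $Q^0_{1/8}$, with $C_0$ independent of the sequence. Consequently

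$$\limsup_{i\to\infty}\frac{u(e_i,\theta r_i)}{u_i}\le1+C_0\qquad\text{for every }\theta\le\tfrac18.$$

Let $\sigma=1/((n+3)(q-1))$, so that $\sigma<b$. Choose $\theta\le1/8$ with $\theta^{-\sigma}>1+C_0$. By what we have shown, there is $\varepsilon>0$ such that

$$r^bu(e,r)<\varepsilon\quad\Longrightarrow\quad u(e,\theta r)\le\theta^{-\sigma}u(e,r).$$

Suppose that $r^bu(e,r)<\varepsilon$ for some $e\in K$ and some small $r$. The same inequality holds at all $e'\in\Sigma$ near $e$. Since $\sigma<b$, the implication can be iterated, and $u(e',r')\le C(r')^{-\sigma}$ for $r'\le r$. The trace inequality along normals, (2.5) and (3.1) give

$$\frac1{|\Sigma_{r'/4}(e')|}\int_{\Sigma_{r'/4}(e')}|\gamma|\le C\big([\nabla p]_{q',r'/4}+r'[D^2p]_{q',r'/4}\big)\le Cu(e',r')\le C(r')^{-\sigma}.$$

By (2.4), $|x|\le C\delta^{-\sigma}$ near $e$, and so $|L_x|\le C\delta^{-1/(n+3)}$ there. Thus $L_x$ is integrable near $e$ to a power greater than $n+2$. It follows that $\nabla p$ is Hölder continuous near $e$. By (2.7), this contradicts $e\in S(\gamma)$. ∎

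**Proof of Theorem 3.1:** Near a point of $\Sigma\setminus S(\gamma)$ the state is bounded, by (2.4). Hence $\nabla p$ and $\gamma$ are Hölder continuous there. For the dimension estimate, put

$$I(r)=\int_{\{z\in Q:\ \operatorname{dist}(z,K)<r\}}G^{q'}.$$

**Step I** Let $e\in K$ and $v=r^{1+b}[G]_{q',r}$. Lemma 3.4, (3.2) and (2.2) give $\varepsilon\le C(v^{1/(q-1)}+v)$. So $v\ge c>0$, that is, $\int_{Q_r(e)}G^{q'}\ge cr^d$. Summing over a $4r$-separated subset of $K$, we obtain

$$\mathcal N(K,4r)\,r^d\le CI(2r).\tag{3.6}$$

**Step II** Let $0<\theta<1/16$. Split the integral on the right of (3.3) at $\delta=\theta r$ and apply Hölder's inequality to each part. This gives

$$\int_{Q_{r/4}(e)}G^{q'}\le C\theta^{q'/s-1}\int_{Q_r(e)}G^{q'}+C\int_{Q_r(e)\cap\{\delta>\theta r\}}G^{q'}.$$

We sum over a maximal $r/16$-separated subset of $K$. The sets $Q_r(e)$ have bounded overlap, and $\delta\le\operatorname{dist}(\cdot,K)$. Therefore

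$$I(\theta r)\le I(r/16)\le C_1\theta^{q'/s-1}I(2r)+C_1\big(I(2r)-I(\theta r)\big).$$

Fix $\theta$ with $C_1\theta^{q'/s-1}\le1/2$. Then $I(\theta r)\le\frac{C_1+1/2}{C_1+1}I(2r)$. Iteration gives $I(r)\le Cr^\eta$, where $\eta>0$ depends only on $\Omega,q,\Lambda$.

By (3.6), $\overline{\dim}\,K\le d-\eta$. If $q\le2+2/(n+1)$, then $d\le0$, and no nonempty set satisfies this bound. ∎

## 4 Sufficient Conditions

**Theorem 4.1** *Let $q>2$, and let $E\subset\Sigma$ be a nonempty compact set with $\overline{\dim}\,E<d$. Take $f=0$ and $x_0=0$. There is a running cost of the form (1.4) for which (1.1)–(1.2) has a unique optimal control $\gamma$, with $S(\gamma)=E$ and $\gamma\in C^\infty(\Sigma\setminus E)$.*

We shall use the backward uniqueness theorem of Escauriaza, Seregin and Šverák [9] in the following form. If $W$ is smooth and caloric on $[t_1,t_2]\times\{\xi_n\ge1\}$, $|W|\le Ce^{C|\xi|^2}$ and $W(t_2,\cdot)=0$, then $W=0$. No boundary condition is required.

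Call a caloric function on $\mathbb H$ *tempered* if it has polynomial growth on $\{\xi_n\ge1\}$. Caloric functions are analytic in $\xi$, so we have:

**(BU)** *If a tempered caloric function vanishes on a nonempty open subset of a time slice of $\mathbb H$, then it vanishes at that time and at all earlier times.*

Given a symmetric matrix $H$, we say that $z_0$ is a *marked zero* of a caloric function $V$ if $V(z_0)=0$, $\nabla V(z_0)=0$, and $D^2V(z_0)$ is a positive multiple of an orthogonal conjugate of $H$.

**Lemma 4.2** *There is a symmetric matrix $H\ne0$ with the following property. Let $V,Y$ be tempered caloric functions on $\mathbb H$ with $VY\le0$. If $V$ has marked zeros at arbitrarily large times, then $Y$ is a constant multiple of $V$.*

**Proof:** In this proof we write $\xi'=(\xi_2,\dots,\xi_n)$. Consider the caloric polynomials

$$h_\varepsilon=2t+(1-(n-1)\varepsilon)\xi_1^2+\varepsilon|\xi'|^2.$$

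**Step I** We show that if $u$ is a polynomial and $h_0u$ is caloric, then $u=e^{t\Delta}v$, where $v(\xi')=u(0,0,\xi')$.

The polynomial $h_0(u-e^{t\Delta}v)$ is caloric, and all its terms have degree at least $3$ in $(t,\xi_1)$. Suppose it is nonzero, and take its part of lowest degree $j\ge3$ in these variables. This part solves the heat equation in $(t,\xi_1)$ and is divisible by $h_0$. So the one-dimensional heat polynomial of degree $j$ vanishes at $(t,\xi_1)=(-\frac12,1)$, that is,

$$1+\sum_{1\le i\le j/2}(-1)^i\binom j{2i}(2i-1)!!=0.$$

Let $\ell$ be an odd prime dividing $j(j-1)$. It divides $\binom j{2i}$ when $2\le2i<\ell$, and it divides $(2i-1)!!$ when $2i>\ell$. The left side is thus congruent to $1$ modulo $\ell$, a contradiction.

**Step II** Fix $k\ge1$. The map $u\mapsto(\partial_t-\Delta)(h_\varepsilon u)$ is an endomorphism of the space of homogeneous polynomials of degree $k$. Its determinant is a polynomial in $\varepsilon$, and we claim that it is not identically zero.

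Otherwise there are elements $u_\varepsilon$ of the kernels that converge to some $u\ne0$ along a sequence $0\neq\varepsilon\to0$. They satisfy $h_\varepsilon(\partial_t-\Delta)u_\varepsilon=2\nabla h_\varepsilon\cdot\nabla u_\varepsilon$. Set $t=\xi_1=0$, divide by $\varepsilon$ and use Euler's identity. This gives

$$|\xi'|^2(\partial_t-\Delta)u_\varepsilon=4ku_\varepsilon\qquad\text{at }t=\xi_1=0.$$

By Step I the limit $u=e^{t\Delta}v$ is caloric. Passing to the limit we get $v=0$, and so $u=0$. This proves the claim.

We can therefore fix $\varepsilon$ such that all these maps, for $k\geq1$, are injective. Put $h=h_\varepsilon$ and $H=D^2h$.

**Step III** Move a marked zero of $V$ to the origin and rotate. After multiplying $V$ by a positive constant, we have $\lambda^{-2}V(\lambda^2t,\lambda\xi)\to h$ in $C^1_{loc}$ as $\lambda\to0$. Since $h_t=2$, each point of $\{h=0\}$ is a limit of points at which these rescaled functions change sign. Wherever $V$ changes sign, $Y$ vanishes.

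It follows that for every $c$ the first nonzero homogeneous Taylor polynomial of $Y-cV$, if there is one, vanishes on $\{h=0\}$. It is then divisible by $h$, and by Step II it is a constant multiple of $h$. We use this first with $c=0$, and then with the value of $c$ that cancels the part of degree two. For that value, $Y-cV$ vanishes to infinite order at the marked zero.

By analyticity in $\xi$ and (BU), $Y=cV$ up to the time of the marked zero. Since $V$ does not vanish identically at the time of a marked zero, all marked zeros give the same $c$. Hence $Y=cV$ on $\mathbb H$. ∎

From now on $H$ is fixed, $\rho=\operatorname{dist}(\cdot,E)$, and constants may depend on $E$. We next define the size that the trajectory is to have.

Choose $d_0$ with $\overline{\dim}\,E<d_0<d$. For each $i\ge0$, place the mass $2^{-id_0}$ at every point of a maximal $2^{-i}$-separated subset of $E$. The sum is a finite measure $\mu$ on $E$, and $\mu(B_r(e))\ge cr^{d_0}$ for $e\in E$ and $r\le1$. By (2.2), $\beta:=d_0+bq<n+2$. Fix $\tau>0$ with $\tau q<\min\{1,n+2-\beta\}$, and set

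$$m(z)=\rho(z)^{-\tau}\Big(\int_E|z-e|^{-\beta}\,d\mu(e)\Big)^{1/q}\qquad(z\notin E).$$

This function satisfies

$$m\ge c\rho^{-b}\quad\text{on }\overline Q\setminus E,\tag{4.1}$$

$$m(z')\le\Big(\frac{\rho(z)}{\rho(z')}\Big)^\tau\Big(1+\frac{|z-z'|}{\rho(z')}\Big)^{n+2}m(z),\tag{4.2}$$

$$\int_{Q_r(e)}m^q\le Cr^{n+2}m(e[r])^q.\tag{4.3}$$

The lower bound for $\mu$ gives (4.1). Inequality (4.2) follows from $|z-e|\le|z'-e|(1+|z-z'|/\rho(z'))$ for $e\in E$. If $\rho(e)\ge4r$, then (4.3) follows from (4.2). Otherwise $\rho(e[r])\asymp r$, and we use $\rho\ge\delta$ together with

$$\int_{Q_r(e)}(r/\delta)^{\tau q}|z-e'|^{-\beta}dz\le Cr^{n+2}|e[r]-e'|^{-\beta}\qquad(e'\in\Sigma),$$

which holds by the choice of $\tau$.

In particular $m\in L^q(Q)$. The set $E$ is null in $\Sigma$, and $m$ is comparable to $m(e)$ on a normal segment of length $c\rho(e)$ issuing from $e$. So (4.1) also gives

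$$\int_\Sigma m^2\le C\int_\Sigma\rho\,m^q\le C\int_Qm^q<\infty.\tag{4.4}$$

**Lemma 4.3** *There are $c_0\in(0,1)$, $t_*>0$ and a function $X$, caloric in $U=\{z:\operatorname{dist}(\xi,\Omega)<c_0\rho(z)\}$, with the following properties.*

*(i) $\rho^l|D^lX|\le C_lm$ in $U$ for every $l\ge0$. Moreover $X$ is a pointwise limit of caloric functions that are smooth on $\overline Q$, vanish for $t\le t_*$, and are bounded by $Cm$.*

*(ii) Let $z_i\in\overline Q$, $e_i\in\Sigma$ and $r_i\to0$ satisfy $|z_i-e_i|\le Cr_i$ and $\rho(z_i)\asymp r_i$. Then a subsequence of the blow-ups of $X/m(z_i)$ at $(e_i,r_i)$ converges in $C^\infty_{loc}(\mathbb H)$. The limit is tempered, and the times of its marked zeros are unbounded above and below.*

*(iii) For some integer $k\ge1$, we have $\sum_{l\le k}\rho^l|D^lX|\ge cm$ at all points of $\overline Q\setminus E$ near $E$.*

**Proof: Step I** Let $\Phi$ be the fundamental solution of the heat equation, $N=2n+6$, and $\nu$ a unit vector. Consider the spatial derivatives of $\Phi$ of order at least $N$. Their spatial $2$-jets at $(1,-2\nu)$ span all $2$-jets. Otherwise some nonzero constant coefficient operator $P$ would satisfy $D^lP\Phi(1,-2\nu)=0$ for all $l\ge N$. Then $P\Phi(1,\cdot)$ would be a polynomial, whereas it is a Gaussian times a nonzero polynomial.

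Thus each $2$-jet $\omega$ is attained at $(1,-2\nu)$ by a finite combination $\Psi_{\nu,\omega}$ of these derivatives, depending linearly on $\omega$. By rotation we can arrange that, uniformly in $\nu$,

$$|D^l\Psi_{\nu,\omega}(z)|\le C_l|\omega|\,|z|^{-N-l}\qquad(|z|\ge\tfrac12).$$

**Step II** Let $4\le R_1\ll R_2$ be parameters. For each *level* $s=R_2^{-i}$, $i\ge1$, choose a maximal $R_1s$-separated subset of $\{e\in\Sigma:\rho(e)\le2R_1s\}$. To each of its points $e=(t,\xi)$ we attach the *node* $e[s]$ and the *pole* $(t-s^2,\xi+s\nu(\xi))$. Enumerate all nodes as $w_j$, with levels $s_j$, poles $w_j^*$ and normals $\nu_j$. Then $s_j\le\rho(w_j)\le3R_1s_j$. If $R_2$ is large, all poles lie at times greater than some $t_*>0$.

For a bounded sequence of jets $\omega_j$, put

$$X=\sum_jX_j,\qquad X_j(z)=m(w_j)\,\Psi_{\nu_j,\omega_j}\big((z-w_j^*)/s_j\big).$$

Let $c_0=1/(8R_1)$. If $|z-w_j^*|<s_j/2$, then $\operatorname{dist}(\xi,\Omega)>s_j/2$ and $\rho(z)\le4R_1s_j$, so $z\notin U$.

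Write $\lambda_j=1+|z-w_j|/s_j$ and note that $\rho(z)\le\lambda_j\rho(w_j)$. Step I and (4.2) give, for $z\in U$,

$$|D^lX_j(z)|\le C_l|\omega_j|\,m(z)\,(s_j\lambda_j)^{-l}\,\Theta_j(z),\tag{4.5}$$

where $C_l$ does not depend on $R_1,R_2$ and

$$\Theta_j(z)=\min\Big\{\frac{\rho(z)}{\rho(w_j)},\frac{\rho(w_j)}{\rho(z)}\Big\}^{\tau}\lambda_j^{-n-2}.$$

Since $\Sigma$ has dimension $n+1$, the sum of $\lambda_j^{-n-2}$ over one level is uniformly bounded. Hence $\sum_j\Theta_j$ is bounded on $U$. As $s_j\lambda_j\ge\rho(z)/(3R_1)$, property (i) follows.

At a node $z=w_i$ we have $s_j\lambda_j\ge\delta(w_i)=s_i$. The other nodes of the same level contribute at most $C/R_1$ to $\sum_j\Theta_j(w_i)$. All other levels together contribute at most $C(R_1/R_2)^\tau$. By (4.5), the linear map

$$(\omega_j)_j\longmapsto\big(s_i^lD^lX(w_i)/m(w_i),\ l=0,1,2\big)_i$$

on bounded sequences therefore differs from the identity by an operator of norm at most $C(R_1^{-1}+(R_1/R_2)^\tau)$. We choose $R_1$, and then $R_2$, so that this norm is less than $1$. The $\omega_j$ can then be chosen so that

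$$X(w_j)=0,\qquad\nabla X(w_j)=0,\qquad D^2X(w_j)=m(w_j)s_j^{-2}H\qquad\text{for all }j.\tag{4.6}$$

**Step III** In (ii), compactness and temperedness follow from (i), (4.2) and $\rho\ge\delta$. It remains to find the marked zeros.

Let $e_0=(t_0,\xi_0)\in E$ and let $s$ be a level. Each of the two points $(t_0\pm4R_1^2s^2,\xi_0)$ lies within $R_1s$ of the separated set of that level. So there are nodes of level $s$ within $4R_1s$ of $e_0$, both at times later than $t_0+s^2$ and at times earlier than $t_0-s^2$.

Take $e_0$ nearest to $z_i$ and, for a fixed integer $l\ge0$, take the level with $R_2^l\le s/r_i<R_2^{l+1}$. After blow-up these nodes stay in a compact subset of $\mathbb H$. By (4.2), the ratios $m(w_j)/m(z_i)$ stay between two positive constants. By (4.6), the nodes converge along a subsequence to marked zeros of the limit. Since $l$ is arbitrary, (ii) follows.

If (iii) were false, there would be points $z_i\in\overline Q\setminus E$ with $r_i:=\rho(z_i)\to0$ and

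$$\sum_{l\le i}r_i^l|D^lX(z_i)|\le m(z_i)/i.$$

Apply (ii) with $e_i\in E$ nearest to $z_i$. Since $B_{c_0r_i/2}(z_i)\subset U$, we may assume that the blow-ups also converge in a ball around the limit of the rescaled points $z_i$. All spatial derivatives of the limit function vanish at the center of this ball. By analyticity and (BU), the limit vanishes at all earlier times. This contradicts (ii). ∎

For $z\in Q$ near $E$, we measure the size of $X$ at the scale $\delta(z)$ by

$$M(z)=\sum_{l\le k}\delta(z)^l|D^lX(z)|,$$

and we write $B_z=B_{c_0\delta(z)/4}(z)$. By Lemma 4.3,

$$c\,m\,(\delta/\rho)^k\le M\le Cm.\tag{4.7}$$

**Lemma 4.4** *Let $z\in Q$ be near $E$. For every $l\ge0$,*

$$\delta(z)^l|D^lX(z')|\le C_lM(z)\qquad\text{if }\ |z'-z|<\min\{5\delta(z),c_0\rho(z)/2\}.\tag{4.8}$$

*Moreover $M\asymp M(z)$ on $B_z$, and every caloric function $y$ on $B_z$ satisfies*

$$M(z)^{q-1}|y(z)|\le\frac C{|B_z|}\int_{B_z}|X|^{q-1}|y|.\tag{4.9}$$

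**Proof:** For $l>k$, (4.8) follows from Lemma 4.3(i) and (4.7). For $l\le k$ it then follows from Taylor's formula, since $X_t=\Delta X$. Using (4.8) at $z$ and at $z'\in B_z$ gives $M(z')\asymp M(z)$.

Rescale $B_z$ to unit size and put $\tilde X=X/M(z)$. Some spatial directional derivative of $\tilde X$ of order at most $k$ has modulus at least $c$ at the center. By (4.8), it has modulus at least $c/2$ on a concentric ball $B$ of fixed radius. The one-dimensional sublevel estimate, applied on lines in that direction, gives $|B\cap\{|\tilde X|<\lambda\}|\le C\lambda^{1/k}$.

Hence $\int_B|\tilde X|^{-\vartheta(q-1)/(1-\vartheta)}\le C$ for a small $\vartheta>0$. The local maximum estimate for caloric functions holds with every positive exponent. Together with Hölder's inequality it yields

$$|y(z)|^\vartheta\le C\int_B|y|^\vartheta\le C\Big(\int_B|\tilde X|^{q-1}|y|\Big)^\vartheta.$$

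This is (4.9). ∎

**Lemma 4.5** *Let $y$ be caloric and smooth up to $\Sigma$. Let $\psi$ be smooth and compactly supported in $Q_r(e)\cup\Sigma_r(e)$, with $|\partial_t^iD^l\psi|\le C_{il}r^{-2i-l}$ for all $i,l$. Then for every integer $N\ge0$*

$$\Big|\int_Q\psi y\Big|+r\Big|\int_\Sigma\psi y\Big|\le C\int_{Q_r(e)}(\delta/r)^N|y|,$$

*where $C$ depends only on $\Omega$, $N$ and the $C_{il}$. The same holds in a half-space.*

**Proof:** For $i\ge0$ we have

$$(\partial_t+\Delta)(\psi\delta^{i+2})=(i+1)(i+2)\psi\delta^i+r^{-1}\psi_1\delta^{i+1},$$

where $\psi_1$ satisfies bounds of the same kind as $\psi$. The left side is orthogonal to $y$, because $\psi\delta^{i+2}$ has zero Cauchy data on $\Sigma$. Using this for $i=0,\dots,N-1$ gives the bound for $\int_Q\psi y$. The boundary integral is reduced to that case by the identity $\int_\Sigma\psi y=-\int_Qy\,(\partial_t+\Delta)(\psi\delta)$. ∎

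We now define the control. Choose $T_1<T$ with $E\subset\{t<T_1\}$, and a smooth function $\zeta_0(t)$ equal to $1$ for $t\le T_1$ and to $0$ near $T$. Set

$$\gamma=\zeta_0X|_\Sigma.$$

By (4.4), $\gamma\in L^2(\Sigma)$. Let $x$ be its state for $f=0$ and $x_0=0$. Lemma 4.3(i) and dominated convergence in (2.3) show that $x=X$ for $t\le T_1$. By (2.4), $x$ is bounded outside every neighborhood of $E$. In particular $x\in L^q(Q)$.

Let $\mathcal Y$ be the space of the states, again for $f=0$ and $x_0=0$, of all controls in $C_c^\infty(\Sigma)$. For $y\in\mathcal Y$, define the finite measures

$$d\mu_y=|x|^{q-1}|y|\,dz,\qquad d\mu_y^+=\mathbf 1_{\{xy>0\}}\,d\mu_y.$$

The next estimate is the main step of the construction.

**Proposition 4.6** *There is a constant $C$ such that*

$$\mu_y(Q)\le C\mu_y^+(Q)+C\int_Q|y|\qquad\text{for all }y\in\mathcal Y.$$

**Proof: Step I** Let $e_i\in\Sigma$ and $r_i>0$ satisfy $r_i+\rho(e_i)\to0$. By Lemma 4.4, the blow-ups $V_i$ of $x/M(e_i[r_i])$ at $(e_i,r_i)$ are locally bounded in $\mathbb H$. Let $V$ be the limit of a subsequence in $C^\infty_{loc}(\mathbb H)$, and put $\kappa(z)=\xi_n(1+|z|)^{-n-3}$. We claim that there is $C_*$, independent of the sequence, such that for every caloric function $Y$ on $\mathbb H$

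$$VY\le0,\quad\int_{\mathbb H}\kappa|V|^{q-1}|Y|\le1\quad\Longrightarrow\quad\int_{Q_1^0}|V|^{q-1}|Y|\le C_*.\tag{4.10}$$

The function $M_V=\sum_{l\le k}\xi_n^l|D^lV|$ equals $1$ at the point $o=(0,(0,\dots,0,1))$. It varies by a bounded factor on each ball $B_z$. We can join $o$ to $z$ by a chain of $O(\log(2+|z|+1/\xi_n))$ such balls. So $M_V$ and $1/M_V$ are bounded by a constant times a fixed power of $1+|z|+1/\xi_n$.

The proof of (4.9) applies to $V$. Under the hypotheses of (4.10) it gives

$$|Y(z)|\le C(1+|z|+1/\xi_n)^{N_1},\tag{4.11}$$

where $C$ and the integer $N_1$ do not depend on $V$ or $Y$. In particular $V$ and $Y$ are tempered. After passing to a subsequence, one of two cases occurs.

Suppose first that $\rho(e_i)\le20r_i/c_0$. Then $\rho(e_i[r_i])\asymp r_i$, and $M(e_i[r_i])\asymp m(e_i[r_i])$ by (4.7), with uniform constants. Lemmas 4.3(ii) and 4.2 give $Y=\lambda V$ for some constant $\lambda$. Since $M_V(o)=1$, interior estimates and (4.11) give $|\lambda|\le C$. By (4.3) and Fatou's lemma, $\int_{Q_1^0}|V|^q\le C$. This proves (4.10) in the first case.

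Suppose now that $\rho(e_i)>20r_i/c_0$. By (4.8), each derivative of $V$ is bounded on $Q_2^0$ by a uniform constant. Let $\chi\ge0$ be a cut-off function for $Q_2^0$ that equals $1$ on $Q_1^0$. We apply Lemma 4.5 in the half-space $\{\xi_n>\varepsilon\}$ with $\psi=\chi V$. Since $VY\le0$, we obtain from (4.11)

$$\int_{\{\xi_n>\varepsilon\}}\chi|VY|=\Big|\int_{\{\xi_n>\varepsilon\}}\chi VY\Big|\le C\int_{Q_3^0}\xi_n^{N_1}|Y|\le C.$$

Let $\varepsilon\to0$ and use $|V|^{q-1}\le C|V|$. This proves (4.10) in the second case.

**Step II** Put $\kappa_{e,r}(z)=r^{-1}\delta(z)(1+|z-e|/r)^{-n-3}$. We show that for each $\theta\in(0,1)$ there is $K_\theta$ such that

$$\mu_y\big(Q_r(e)\cap\{\delta>\theta r\}\big)\le2C_*\int_Q\kappa_{e,r}\,d\mu_y+K_\theta\int_Q\kappa_{e,r}\,d\mu_y^+\tag{4.12}$$

whenever $r+\rho(e)<1/K_\theta$ and $y\in\mathcal Y$.

Otherwise, for each $i$ there are $e_i,r_i,y_i$ that violate this statement with $K_\theta=i$. Blow up at $(e_i,r_i)$. Normalize the blow-ups $Y_i$ of $y_i$ by $\int\kappa_i|V_i|^{q-1}|Y_i|=1$, where $\kappa_i$ is the rescaled weight. By (4.9), the $Y_i$ are locally bounded. So along a subsequence $V_i\to V$ and $Y_i\to Y$ in $C^\infty_{loc}(\mathbb H)$, and Fatou's lemma gives $\int\kappa|V|^{q-1}|Y|\le1$.

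The rescaled left side of (4.12) is at most $C/\theta$. Hence the rescaled last integral is at most $C/(\theta i)$, which forces $VY\le0$. The same left side exceeds $2C_*$ and converges to $\int_{Q_1^0\cap\{\xi_n>\theta\}}|V|^{q-1}|Y|$. This contradicts (4.10).

**Step III** Let $r_*=1/(2K_\theta)$. We integrate (4.12) over $\{(e,r):\rho(e)<r_*,\ r<r_*\}$ with respect to $r^{-n-2}\,de\,dr$. For every $z\in Q$,

$$\int_0^\infty\!\!\int_\Sigma\kappa_{e,r}(z)\,\frac{de\,dr}{r^{n+2}}\le C\int_0^\infty\frac{\delta(z)/r}{(1+\delta(z)/r)^2}\,\frac{dr}r\le C.$$

On the other hand, let $\rho(z)<\theta r_*/4$ and write $z=e'[\delta(z)]$. Then $z\in Q_r(e)\cap\{\delta>\theta r\}$ whenever $\delta(z)<r<\delta(z)/\theta$ and $e\in\Sigma_r(e')$. These pairs $(e,r)$ lie in the domain of integration, and they form a set of measure at least $c\log(1/\theta)$. Therefore

$$c\log(1/\theta)\,\mu_y(\{\rho<\theta r_*/4\})\le CC_*\,\mu_y(Q)+CK_\theta\,\mu_y^+(Q),$$

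where $c$, $C$ and $C_*$ do not depend on $\theta$. Fix $\theta$ with $c\log(1/\theta)\ge2CC_*$. Since $x$ is bounded on $\{\rho\ge\theta r_*/4\}$, we get

$$\mu_y(Q)\le\tfrac12\mu_y(Q)+C\mu_y^+(Q)+C\int_Q|y|,$$

and the proposition follows. ∎

**Proof of Theorem 4.1: Step I** The control $\gamma$ is smooth off $E$. Suppose it were bounded near some $e\in E$. By (2.4), $x$ would be bounded near $e$. Interior estimates would then bound $s_j^2|D^2x(w_j)|$ along the nodes that tend to $e$. This contradicts (4.6) and (4.1). Hence $S(\gamma)=E$.

**Step II** Cover $\operatorname{supp}\gamma\setminus E$ by sets $\Sigma_{r_i}(e_i)$, with $r_i$ a small fixed multiple of $\rho(e_i)$, so that the $Q_{r_i}(e_i)$ have bounded overlap. Let $\chi_i$ be a corresponding Whitney partition of unity, extended into $Q_{r_i}(e_i)$ with a cut-off in the normal direction. We apply Lemma 4.5 to $\psi=\chi_i\zeta_0X/m(e_i)$, with $N\ge k(q-1)$, and sum over $i$. For $y\in\mathcal Y$ this gives

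$$\Big|\int_\Sigma\gamma y\Big|\le C\int_Q\frac m\rho\Big(\frac\delta\rho\Big)^N|y|.$$

By (4.1), $\rho^{-1}\le Cm^{q-2}$. So by (4.7), the coefficient of $|y|$ is at most $CM^{q-1}$ near $E$. Elsewhere it is bounded. By (4.9) and Fubini's theorem, the right side is at most $C\mu_y(Q)+C\int_Q|y|$. Proposition 4.6 now provides $K\ge1$ such that

$$\Big|\int_\Sigma\gamma y\Big|+\mu_y(Q)\le K\mu_y^+(Q)+K\int_Q|y|\qquad(y\in\mathcal Y).\tag{4.13}$$

**Step III** The set

$$\mathcal G=\{a_0|x|^{q-2}x+g_0:\ a_0,g_0\text{ measurable},\ 1\le a_0\le K,\ |g_0|\le K\}$$

is convex, closed and bounded in $L^{q'}(Q)$. Its support function at $y\in\mathcal Y$ is

$$\max_{g\in\mathcal G}\int_Qgy=K\mu_y^+(Q)-\mu_y(\{xy<0\})+K\int_Q|y|.$$

By (4.13), it dominates the linear functional $y\mapsto-\int_\Sigma\gamma y$ on the subspace $\mathcal Y\subset L^q(Q)$. The Hahn–Banach theorem yields $g\in\mathcal G$ such that

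$$\int_Qgy=-\int_\Sigma\gamma y\qquad(y\in\mathcal Y).\tag{4.14}$$

Where $|x|^{q-1}\ge2K$, put $x_d=0$ and $a=g/(|x|^{q-2}x)$. There $\frac12\le a\le K+\frac12$. On the rest of $Q$ both $x$ and $g$ are bounded, and we put $a=1$ and $x_d=x-|g|^{1/(q-1)}\operatorname{sgn}g$.

The resulting cost has the form (1.4), and $L_x(z,x(z))=g(z)$. Its co-state $p$ satisfies $\int_Qgy=-\int_\Sigma y\,\partial_\nu p$ for all $y\in\mathcal Y$. So (4.14) says that $\partial_\nu p=\gamma$. By Proposition 2.3, $\gamma$ is the unique optimal control. ∎

Finally, we return to the norms used in [11].

**Corollary 4.7** *Let $q>2+2/(n+1)$ and $t_0\in(0,T)$, and take $f=0$ and $x_0=0$. For some cost of the form (1.4), the optimal control is such that $\|\gamma(t)\|_{L^2(\partial\Omega)}$ is essentially unbounded near $t_0$. If also $q<2+2/n$, then $\|x(t)\|_{L^2(\Omega)}$ is essentially unbounded near $t_0$ as well.*

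**Proof:** We have $d>0$ and $d-2<n-1$. Choose $d_1\in[0,n-1]$ with $d-2<d_1<d$. Take a compact set $E\subset\{t_0\}\times\partial\Omega$ with $\mathcal N(E,r)\asymp r^{-d_1}$, for instance a point or a smooth image of a self-similar set, and apply Theorem 4.1.

There are at least $cs^{-d_1}$ nodes of level $s$. The balls $B_{s/2}(w_j)$ around them are disjoint and lie in $\{|t-t_0|\le Cs^2,\ \delta<2s\}$. By (4.6), (4.1) and interior estimates, the mean of $x^2$ on each of these balls is at least $cs^{-2b}$. Hence

$$\operatorname*{ess\,sup}_{|t-t_0|\le Cs^2}\int_{\{\delta<2s\}}x(t,\xi)^2\,d\xi\ge cs^{\,n-2b-d_1}=cs^{\,d-1-d_1}.$$

If $q<2+2/n$, then $2b>n$, and the right side tends to infinity as $s\to0$. This proves the second assertion.

Suppose that $\|\gamma(t)\|_{L^2(\partial\Omega)}$ were bounded near $t_0$, and hence on $(0,T)$. By (2.4) and Young's inequality for integral operators, the $L^2$ norms of $x(t)$ on the level sets of $\delta$ near $\partial\Omega$ would be uniformly bounded. The left side above would then be $O(s)$. This is impossible, since $d_1>d-2$. ∎

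## References

[1] B. Allen and M. Kon. The Marr conjecture and uniqueness of wavelet transforms, arXiv:1401.0542.

[2] T. Apel, M. Mateos, J. Pfefferer and A. Rösch. On the regularity of the solutions of Dirichlet optimal control problems in polygonal domains, *SIAM J. Control Optim.*, **53** (2015), 3620–3641.

[3] N. Arada and J.-P. Raymond. Dirichlet boundary control of semilinear parabolic equations. Part 1: Problems with no state constraints, *Appl. Math. Optim.*, **45** (2002), 125–143.

[4] J.M. Ball and V.J. Mizel. One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation, *Arch. Rational Mech. Anal.*, **90** (1985), 325–388.

[5] A. Bensoussan, G. Da Prato, M.C. Delfour and S.K. Mitter. *Representation and Control of Infinite Dimensional Systems.* Boston: Birkhäuser, 1992–1993.

[6] P. Cannarsa and M.E. Tessitore. Optimality conditions for boundary control problems of parabolic type, *Internat. Ser. Numer. Math.*, vol. 118. Basel: Birkhäuser, 1994.

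[7] E. Casas and D. Wachsmuth. A note on existence of solutions to control problems of semilinear partial differential equations, *SIAM J. Control Optim.*, **61** (2023); arXiv:2203.12996.

[8] A.M. Davie. Singular minimisers in the calculus of variations in one dimension, *Arch. Rational Mech. Anal.*, **101** (1988), 161–177.

[9] L. Escauriaza, G. Seregin and V. Šverák. Backward uniqueness for the heat operator in half-space, *Algebra i Analiz*, **15(1)** (2003), 201–214.

[10] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton: Princeton University Press, 1983.

[11] F. Gozzi and M.E. Tessitore. Optimality conditions for Dirichlet boundary control problems of parabolic type, *J. Math. Systems Estim. Control*, **8(1)** (1998), 1–34.

[12] O.A. Ladyženskaja, V.A. Solonnikov and N.N. Ural'ceva. *Linear and Quasilinear Equations of Parabolic Type.* Providence: American Mathematical Society, 1968.

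[13] D. Liang, W. Gong and X. Xie. A new error analysis for parabolic Dirichlet boundary control problems, arXiv:2306.15911.

[14] A. Logunov and E. Malinnikova. Ratios of harmonic functions with the same zero set, *Geom. Funct. Anal.*, **26** (2016), 909–925.

[15] D. Mangoubi and A. Weller Weiser. Harmonic functions vanishing on a cone, *Israel J. Math.*, **230** (2019), 563–581.

[16] R. Rochberg. Interpolation by functions in Bergman spaces, *Michigan Math. J.*, **29** (1982), 229–236.

[17] K.-O. Widman. Hölder continuity of solutions of elliptic systems, *Manuscripta Math.*, **5** (1971), 299–308.

[18] Q.S. Zhang. The boundary behavior of heat kernels of Dirichlet Laplacians, *J. Differential Equations*, **182** (2002), 416–430.
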